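# Cubic encoders for reduced order models with holomorphic latent variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Practical existence theorems for autoencoder-based reduced order models need the latent variables to depend holomorphically on the parameters. Linear encoders guarantee this. With $m$ latent variables, however, they recover the unit ball of $H^s((0,1)^d)$ in the uniform norm only at the rate $m^{-\sigma}$, where $\sigma=s/d-1/2$, against $m^{-\sigma-1/2}$ for general continuous encoders. We ask how much of this gap can be closed by encoders that preserve holomorphy, and how nonlinear they must be. Quadratic encoders gain nothing. For $s\le 7d/6$ and uniformly Lipschitz decoders, the optimal rate among all holomorphy-preserving encoders is exactly $m^{-3\sigma/2}$, and a cubic encoder attains it. If the Lipschitz constant may grow polynomially, the exponent gained by cubic encoders depends on the smoothness: it tends to $1/3$ as $\sigma\to0$ and to the full $1/2$ as $\sigma\to\infty$. At a fixed compression ratio it equals $1/2$ for every $s$. We deduce error bounds for trained models and apply them to a parametric diffusion equation.

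## 1. Introduction

Optimal control, inverse problems and uncertainty quantification require the solution $u_\mu$ of a Partial Differential Equation (PDE) for many values of a parameter $\mu\in\mathbb R^p$. Reduced Order Models (ROMs) make this affordable by describing each solution with a few latent variables. In ROMs based on autoencoders [16], an encoder $\Psi'$ compresses the snapshots, a decoder $\Psi$ reconstructs them, and a reduced network $\phi$ learns the map from parameters to latent variables.

Building on [1, 15], Franco and Brugiapaglia [14] proved a practical existence theorem for such models; see [7, 25] for surveys of the surrounding theory. For holomorphic solution operators with values in $H^s(0,1)$, they bound the error of the trained model, uniformly in space, by a multiple of
$$\sqrt m\,e^{-\gamma\tilde N^{1/(2p)}/\sqrt2}+m^{1/2-s}.\tag{1}$$
Here $\tilde N$ is the number of snapshots up to logarithms. They also observe that essentially the same autoencoder serves every operator.

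Their encoder is linear, up to an arbitrarily small tolerance. Linearity makes the latent variables inherit the holomorphy of the solution operator, and this is why the first term of (1) decays exponentially. It also fixes the second term: the Gelfand widths of the unit ball of $H^s((0,1)^d)$ in the uniform norm have order $m^{1/2-s/d}$, so no decoder can do better with a linear encoder (see, e.g., [20]). Continuous encoders reach $m^{-s/d}$ [10, 11, 17], but the classical constructions use operations such as thresholding or best approximation, which need not preserve holomorphy. This suggests the following question.

*How accurate can a universal autoencoder be if its encoder must preserve holomorphy, and how nonlinear does that encoder have to be?*

We have not found this question, or widths defined by encoders of prescribed polynomial degree, in the literature. The closest notions are the stable manifold widths of [8], where both maps are Lipschitz, and the sensing numbers of [9], where the encoder is linear. Polynomial maps are common in ROMs, but as decoders [2, 4]. Random linear encoders also beat the Gelfand rate [19, 23], though only in expectation for each fixed input.

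### 1.1 Main contributions

Let $\sigma:=s/d-1/2$, and let $\Lambda$ be the Lipschitz constant of the decoder. This constant plays the role of the factor $\sqrt m$ in (1). We prove the following.

1. Quadratic encoders have the same rate $m^{-\sigma}$ as linear ones.
2. Every holomorphy-preserving encoder has error at least $c\Lambda^{-1/2}m^{-3\sigma/2}$. Cubic encoders attain this bound when $1\lesssim\Lambda\lesssim m^{2/3-\sigma}$.
3. With polynomially large $\Lambda$, cubic encoders come within an arbitrarily small power of $m^{-s/d}$, provided that the smoothness is high or the compression ratio is subpolynomial. For low smoothness and fine grids they cannot.

For $s=d=1$, the second result replaces (1) with
$$e^{-\gamma\tilde N^{1/(2p)}/\sqrt2}+m^{-3/4}.$$
The reduced network and its training are unchanged. Our decoders are nonlinear and, unlike [14], we do not bound their size.

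The main tool behind the third result shows that measurements of degree three can stand in for measurements of any fixed degree. The decoder carries out the missing multiplications with the help of a dense Ruzsa–Szemerédi graph.

### 1.2 Outline

Section 2 fixes the setting and recalls the published results that we use. Section 3 states the main results and gives an application. The two theorems are proved in Sections 4 and 5, with two auxiliary lemmas in Appendix A. Section 6 discusses what remains open.

## 2. Preliminaries and notation

Let $\Omega=(0,1)^d$, let $s>d/2$ be real, and let $\mathcal B$ be the unit ball of the real Hilbert space $H^s=H^s(\Omega)$. Let $x_1,\dots,x_{N_h}$ be the nodes of the uniform grid in $\overline\Omega$ with dyadic stepsize $h$, and put $Pu:=[u(x_1),\dots,u(x_{N_h})]^\top$. Hilbert spaces are complexified when needed. Unit balls and spheres in $\mathbb R^M$ and $\mathbb C^M$ are Euclidean.

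### 2.1 Encoders that preserve holomorphy

Let $\Theta=[-1,1]^p$. For $\rho\in(1,\infty)^p$, the Bernstein polyellipse $\mathcal E_\rho$ is the product of the filled ellipses with foci $\pm1$ and semi-axes $(\rho_j\pm\rho_j^{-1})/2$. Given a Hilbert space $\mathscr V$, let $\mathcal H_\rho(\mathscr V)$ be the set of maps $\Theta\to\mathscr V$ that extend holomorphically to a neighborhood of $\mathcal E_\rho$, with norm at most $1$ on $\mathcal E_\rho$.

**Definition 1 (Holomorphy-preserving encoder).** A map $\Psi':\mathbb R^{N_h}\to\mathbb R^m$ *preserves holomorphy* if, for all $p$ and $\rho$,
$$\mathcal G\in\mathcal H_\rho(H^s)\implies \Psi'\circ P\circ\mathcal G\in\mathcal H_\rho(\mathbb R^m).$$

Up to scaling, this is the property of the linear encoder used in [14, Section 4, Step 5]. It holds for every real polynomial map such that $\|\Psi'(Pu)\|_2\le1$ on the complex unit ball of $H^s$. The bound $1$ fixes the scale of the latent space.

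**Definition 2 (Optimal errors).** We set
$$e_r(m,\Lambda,h):=\inf_{\Psi',\Psi}\ \sup_{u\in\mathcal B}\|Pu-\Psi(\Psi'(Pu))\|_\infty .$$
Here $\Psi':\mathbb R^{N_h}\to\mathbb R^m$ preserves holomorphy and is a polynomial map of degree at most $r$, while $\Psi:(\mathbb R^m,\|\cdot\|_2)\to(\mathbb R^{N_h},\|\cdot\|_\infty)$ is $\Lambda$-Lipschitz. For $r=\infty$, all holomorphy-preserving encoders are allowed.

### 2.2 Background on sparse recovery and network training

Let $\operatorname{tail}_k(w)$ be the $\ell^1$ norm of $w$ after its $k$ largest entries in modulus are deleted. For the next lemma, see [13, Chapters 4, 6 and 9] for (i), and [5] or [13, Chapter 13] for (ii).

**Lemma 1.** *There is a universal constant $C$ such that the following hold for all integers $1\le k\le M/2$.*

*(i) There is a real matrix $A$ with $M$ columns, each of Euclidean norm at most $1$, and at most $Ck\log(eM/k)$ rows, such that*
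$$\|w\|_2\le C\|Aw\|_2+Ck^{-1/2}\operatorname{tail}_k(w)\qquad\forall w\in\mathbb R^M.$$

*(ii) There is a zero-one matrix $A$ with $M$ columns, at most $C\log(eM/k)$ ones per column, and at most $Ck\log(eM/k)$ rows, such that*
$$\|w\|_1\le C\|Aw\|_1+C\operatorname{tail}_k(w)\qquad\forall w\in\mathbb R^M.$$

Following [1], the hidden anisotropy class $\mathcal{HA}_{\gamma,\epsilon}(\mathscr V)$ is the union of the sets $\mathcal H_\rho(\mathscr V)$ with $p!\prod_j\log\rho_j\ge(1+\epsilon)\gamma^p(p+1)^p$. Let $\varrho$ be the uniform distribution on $\Theta$. The next lemma is [1, Theorem 5], in the form used in [14].

**Lemma 2.** *There are universal constants $c_0,c_1$ with the following property. Given $p,m,N\ge1$, $\gamma,\epsilon>0$ and $0<\delta<1$, set*
$$\tilde N:=\frac{N}{c_0\log(2N)\big(\log(2N)\min\{\log(2N)+p,\ \log(2N)\log(2p)\}+\log(1/\delta)\big)}.$$
*There exist a class $\mathscr F$ of ReLU networks from $\mathbb R^p$ to $\mathbb R^m$, a regularizer $\mathcal R$ and a parameter $\lambda$ for which the following holds. Let $f\in\mathcal{HA}_{\gamma,\epsilon}(\mathbb R^m)$, draw $\mu_1,\dots,\mu_N$ independently from $\varrho$, and suppose that $\|y_i-f(\mu_i)\|_2\le\tau$. If $\tilde N$ exceeds a threshold depending on $f,p,\gamma,\epsilon$, then, with probability at least $1-\delta$, every minimizer $\hat\phi\in\mathscr F$ of*
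$$\Big(\frac1N\sum_{i=1}^N\|\phi(\mu_i)-y_i\|_2^2\Big)^{1/2}+\lambda\mathcal R(\phi)\tag{2}$$
*satisfies*
$$\mathbb E^{1/2}_{\mu\sim\varrho}\|f(\mu)-\hat\phi(\mu)\|_2^2\le c_1\big(e^{-\gamma\tilde N^{1/(2p)}/\sqrt2}+\tau\big).$$

Bounds on the depth and size of $\mathscr F$ are given in [14, Theorem 1(a)].

## 3. Main results

The first theorem identifies three as the lowest degree that improves on linear encoders. It also shows that, for sufficiently stable decoders, no holomorphy-preserving encoder improves on degree three.

**Theorem 1.** *There are constants $c,C>0$ and $\Lambda_0\ge1$, depending only on $s$ and $d$, such that the following hold whenever $m\ge1$, $N_h\ge2m$ and $\Lambda\ge\Lambda_0$.*

*(a) $\;cm^{-\sigma}\le e_2(m,\Lambda,h)\le e_1(m,\Lambda,h)\le Cm^{-\sigma}$.*

*(b) $\;e_\infty(m,\Lambda,h)\ge c\max\{\Lambda^{-1/2}m^{-3\sigma/2},\ m^{-\sigma-1/2}\}$.*

*(c) For every odd $r\ge3$,*
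$$e_r(m,\Lambda,h)\le Cm^{-\sigma}\Big((\Lambda m^\sigma)^{-\frac1{r-1}}+m^{-\frac{r-1}{2r}}\Big).$$

*In particular, if $\Lambda_0\le\Lambda\le\Lambda_0m^{2/3-\sigma}$, then*
$$e_\infty(m,\Lambda,h)\asymp e_3(m,\Lambda,h)\asymp\Lambda^{-1/2}m^{-3\sigma/2}.\tag{3}$$

The range in (3) contains $\Lambda=\Lambda_0$ whenever $s\le7d/6$. This covers $H^1$ in one dimension and $H^2$ in two and three dimensions. Since $C$ does not depend on $r$, part (c) also shows that degree $r\approx\log m$ closes the whole gap, at the price of $\Lambda=m^{O(\log m)}$.

For cubic encoders, part (c) gains the exponent $1/3$ once $\Lambda$ is large enough. One might expect this to be their limit. The second theorem shows that the answer depends on the smoothness and on the grid.

**Theorem 2.** *(a) For every integer $R\ge1$ there is $C=C(R,s,d)$ such that, for $m\ge1$ and $N_h\ge2m$,*
$$e_3(m,Cm^{2R+6},h)\le C\,m^{-\frac sd+\frac1{2R+1}}\Big(\frac{N_h}{m}\Big)^{\max\{2^{19R}-\sigma,\,0\}}.$$

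*(b) There are $c>0$ and $m_0$, depending only on $s$ and $d$, such that, for $m\ge m_0$ and $N_h\ge m^{60}$,*
$$e_3(m,e^m,h)\ge c\,m^{-1/3-60\sigma}.$$

If $N_h=m^{1+o(1)}$, and in particular at a fixed compression ratio $N_h/m$, cubic encoders therefore reach every exponent below $s/d$.

To describe the behavior over all grids, let $g$ be the supremum of the numbers $g'$ for which
$$\sup_{h:\,N_h\ge2m}e_3(m,m^a,h)=O(m^{-\sigma-g'})\quad\text{for some }a.$$
Theorems 1 and 2 give
$$\frac13\le g\le\min\Big\{\frac12,\ \frac13+59\sigma\Big\},\qquad g\ge\frac12-\frac1{2R+1}\quad\text{if }\sigma\ge2^{19R}.$$
Thus $g\to1/3$ as $\sigma\to0$, and $g\to1/2$ as $\sigma\to\infty$. By contrast, quadratic encoders gain $0$ and continuous encoders gain $1/2$ for every $\sigma$.

Each upper bound yields a practical existence theorem.

**Corollary 3.** *Let $r<\infty$ and $\eta>e_r(m,\Lambda,h)$. There are ReLU networks $\Psi':\mathbb R^{N_h}\to\mathbb R^m$ and $\Psi:\mathbb R^m\to\mathbb R^{N_h}$ such that the following holds for every operator $\mathcal G:\mu\mapsto u_\mu$ in $\mathcal{HA}_{\gamma,\epsilon}(H^s)$. In the setting of Lemma 2, if $\tilde N$ is large enough, then with probability at least $1-\delta$ every minimizer of (2) with data $y_i=\Psi'(Pu_{\mu_i})$ satisfies*
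$$\mathbb E^{1/2}_{\mu\sim\varrho}\Big[\sup_j|u_\mu(x_j)-\Psi_j(\hat\phi(\mu))|^2\Big]\le c_1\Lambda e^{-\gamma\tilde N^{1/(2p)}/\sqrt2}+\eta.$$

*Proof.* Take a pair $(\Psi_0',\Psi_0)$ as in Definition 2 with error $\eta_0<\eta$, and put $\tau=(\eta-\eta_0)/(1+c_1\Lambda)$. Then $f=\Psi_0'\circ P\circ\mathcal G$ belongs to $\mathcal{HA}_{\gamma,\epsilon}(\mathbb R^m)$.

By universal approximation, there is a ReLU network $\Psi'$ within $\tau$ of $\Psi_0'$ on the bounded set $P\mathcal B$. Let $\Psi$ clip its input to $[-1,1]^m$ and then apply a ReLU network within $\tau$ of $\Psi_0$ on that cube. Clipping does not increase the distance to $f(\mu)$, so
$$\|Pu_\mu-\Psi(\hat\phi(\mu))\|_\infty\le\eta_0+\tau+\Lambda\|f(\mu)-\hat\phi(\mu)\|_2.$$
Now apply Lemma 2. ∎

### 3.1 Application to a parametric diffusion model

Consider the diffusion equation on $(0,1)$ with homogeneous Dirichlet conditions and a uniformly elliptic coefficient that is affine in $\mu$. Assume, as in [14, Section 3.1], that the suitably normalized solution operator belongs to $\mathcal{HA}_{\gamma,\epsilon}(H^1)$. Here $\sigma=1/2$. Corollary 3, with $r=3$ and either $\Lambda=\Lambda_0$ or $\Lambda=\Lambda_0m^{1/6}$, bounds the error of the trained model by
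$$C\big(e^{-\gamma\tilde N^{1/(2p)}/\sqrt2}+m^{-3/4}\big)\qquad\text{or}\qquad C\big(m^{1/6}e^{-\gamma\tilde N^{1/(2p)}/\sqrt2}+m^{-5/6}\big).$$
Either choice improves both terms of (1). The latent dimension sufficient for accuracy $\tau$ drops from order $\tau^{-2}$ to order $\tau^{-4/3}$ or $\tau^{-6/5}$. By (3), no universal holomorphy-preserving autoencoder with the same $\Lambda$ has a better reconstruction rate.

## 4. Proof of Theorem 1

In this section, constants depend only on $s$ and $d$. We begin with the lower bounds.

Fix a pair $(\Psi',\Psi)$ as in Definition 2, and call its error $\mathrm{err}$. For $M\le N_h$, let $B:\mathbb R^M\to H^s$ be the map of Lemma A.2, and set
$$F(z):=\Psi'(PBz),\qquad f(z):=\tfrac12\big(F(z)-F(-z)\big).$$
Comparing the reconstructions of $Bz$ and $-Bz$ gives
$$c_*M^{-\sigma}\|z\|_\infty\le\mathrm{err}+\Lambda\|f(z)\|_2\qquad\text{for }\|z\|_2\le1.\tag{4}$$
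Definition 1, applied to constant operators, gives $\|F\|_2\le1$ on the unit ball. Applied to $\mu\mapsto B(z_0+\tau\mu)$ with small $\tau$, it shows that $F$ is real analytic in the open unit ball.

**Step 1.** *Every subspace of $\mathbb R^M$ of dimension at least $M/2$ contains a unit vector $z$ with $\|z\|_\infty\ge1/\sqrt2$.*

*Proof.* The orthogonal projection $\Pi$ onto the subspace has trace at least $M/2$, so $\Pi_{ii}\ge1/2$ for some $i$. The $i$th entry of $\Pi\mathbf e_i/\|\Pi\mathbf e_i\|_2$ is $\sqrt{\Pi_{ii}}$. ∎

**Step 2.** *The lower bounds in (a) and (b) hold.*

*Proof.* Take $M=2m$, and let $z$ be given by Step 1 in the kernel of the Jacobian $\nabla F(0)$. If $F$ has degree at most two, then $f(z)=\nabla F(0)z=0$, and (4) proves the lower bound in (a).

In general, the operator $\mu\mapsto\frac35\mu Bz$ is bounded by $1$ on the ellipse $\mathcal E_3$, whose semi-axes are $5/3$ and $4/3$. Hence the function $t\mapsto f(tz)$ on $[-3/5,3/5]$ extends holomorphically to the disc $|t|\le4/5$, with norm at most $1$. It is odd and its derivative vanishes at $0$. The Schwarz lemma gives
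$$\|f(tz)\|_2\le(5t/4)^3\le2t^3\qquad\text{for }0\le t\le3/5.$$
Put $a=c_*(2m)^{-\sigma}/\sqrt2\le1$ and $t=\frac12\sqrt{a/\Lambda}\le\frac12$. Then (4) yields
$$\mathrm{err}\ge at-2\Lambda t^3=\tfrac14a^{3/2}\Lambda^{-1/2}.$$

The other bound in (b) is the argument of [10]. By the Borsuk–Ulam theorem, $f$ vanishes at a point of norm $1/2$. That point has an entry of modulus at least $(8m)^{-1/2}$, and (4) applies. ∎

For the upper bounds we use Maiorov's discretization technique [22]. We call a real polynomial map $F$ on $\mathbb R^M$ an *$(L,\eta)$-sketch* if $\|F\|_2\le1$ on the unit ball of $\mathbb C^M$ and
$$\|z-z'\|_\infty\le L\|F(z)-F(z')\|_2+\eta$$
on the unit ball of $\mathbb R^M$. The identity is a $(1,0)$-sketch. The *empty sketch*, which has no outputs, is an $(L,2)$-sketch for every $L>0$.

Consider the maps $T_\ell:\mathbb R^{N_h}\to\mathbb R^{N_\ell}$ of Lemma A.1. Call the level $\ell$ *coarse* if $N_\ell\le m/4$, and *fine* otherwise. Let $M_1<M_2<\cdots$ be the dimensions of the fine levels, and put $n_j:=m/(4j^2)$. Then
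$$M_j\asymp2^{jd}m,\qquad n_j\le M_j\le CN_h.\tag{5}$$

**Step 3.** *Suppose that each $\mathbb R^{M_j}$ carries an $(L_j,\eta_j)$-sketch of degree at most $r$ with at most $n_j$ outputs. Then*
$$e_r(m,\Lambda,h)\le C\sum_jM_j^{-\sigma}\eta_j\qquad\text{whenever}\qquad\Lambda\ge C\Big(1+\sum_jM_j^{-\sigma}L_j\Big).$$

*Proof.* Use the identity on the coarse levels and the given sketches on the fine ones. Denote the sketch at level $\ell$ by $F^\ell$ and its constants by $(L^\ell,\eta^\ell)$. There are at most $m/2+\sum_jn_j\le m$ outputs in all. Put
$$Z=\sum_\ell N_\ell^{-\sigma}L^\ell,\qquad\omega_\ell=(N_\ell^{-\sigma}L^\ell/Z)^{1/2},\qquad\Psi'=(\omega_\ell\,F^\ell\circ T_\ell)_\ell,$$
padding with zeros if necessary. Since $\sum_\ell\omega_\ell^2=1$, this encoder preserves holomorphy. For $u,v\in\mathcal B$, Lemma A.1 and the Cauchy–Schwarz inequality give
$$\|Pu-Pv\|_\infty\le CZ\|\Psi'(Pu)-\Psi'(Pv)\|_2+\eta,\qquad\eta:=C\sum_jM_j^{-\sigma}\eta_j.$$
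For $\Lambda\ge CZ$, define the decoder by McShane's formula,
$$\Psi_i(y):=\inf_{v\in\mathcal B}\big\{v(x_i)+\Lambda\|y-\Psi'(Pv)\|_2\big\}.$$
It is $\Lambda$-Lipschitz, and $u(x_i)-\eta\le\Psi_i(\Psi'(Pu))\le u(x_i)$ for all $u\in\mathcal B$. Finally, the coarse levels contribute at most $\sum_\ell N_\ell^{-\sigma}\le C$ to $Z$. ∎

The next step composes an entrywise power, that is, a Mazur map, with a compressed sensing matrix. We will use the elementary inequality
$$y^{1/r}\le\eta+\eta^{1-r}y\qquad(y\ge0,\ \eta>0).\tag{6}$$

**Step 4.** *Let $r\ge3$ be odd, $0<n\le M$ and $\eta>0$. There is a sketch of degree at most $r$ on $\mathbb R^M$, with at most $n$ outputs and constants*
$$\Big(C\eta^{1-r},\ \ C\eta+C\big(\log(eM/n)/n\big)^{\frac{r-1}{2r}}\Big),$$
*where $C$ is universal.*

*Proof.* Let $k=\lfloor cn/\log(eM/n)\rfloor$ with a small universal $c$. If $k=0$, the empty sketch suffices. Otherwise, Lemma 1(i) with sparsity $2k$ provides a matrix $A$ with at most $n$ rows. Set
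$$F(z):=A\,[z_1^r,\dots,z_M^r]^\top.$$
On the complex unit ball, $\|F(z)\|_2\le\sum_i|z_i|^r\le1$.

Let $z,z'$ lie in the real unit ball, and put $w_i=z_i^r-(z_i')^r$. All but $k$ entries of $z$ have modulus at most $k^{-1/2}$, and likewise for $z'$. Hence $\operatorname{tail}_{2k}(w)\le2k^{-(r-2)/2}$, and
$$\|w\|_\infty\le C\|F(z)-F(z')\|_2+Ck^{-(r-1)/2}.$$
Since $r$ is odd, $|z_i-z_i'|\le2|w_i|^{1/r}$. Taking $r$th roots and using (6) proves the claim. ∎

**Step 5.** *The upper bounds in (a) and (c) hold.*

*Proof.* For (a), use empty sketches with $L_j=1$ in Step 3. For (c), use Step 4 with the same $\eta$ on every fine level. By (5), $\log(eM_j/n_j)/n_j\le Cj^3/m$. Step 3 then gives
$$e_r(m,\Lambda,h)\le Cm^{-\sigma}\sum_{j\ge1}2^{-jd\sigma}\big(\eta+j^{3/2}m^{-\frac{r-1}{2r}}\big)$$
whenever $\Lambda\ge C_1(1+m^{-\sigma}\eta^{1-r})$, for some $C_1\ge1$. Take $\Lambda_0\ge2C_1$ and $\eta=(\Lambda m^\sigma/(2C_1))^{-1/(r-1)}$. ∎

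## 5. Proof of Theorem 2

Split a vector into blocks $z_j$ with energies $\alpha_j=\|z_j\|_2^2$. Multiplying $z_j$ by $\alpha_j^R$ has much the same effect as taking the power $2R+1$ in Section 4. We will recover the sums $\sum_j\alpha_j^Rz_j$ from a small number of measurements that are affine in $\alpha$ and linear in $z$, and hence cubic.

Step 1 describes a Ruzsa–Szemerédi graph. Graphs with parameters of this kind are due to Alon, Moitra and Sudakov [3]. We give a short construction from nearly disjoint sets, in the spirit of [12]. The cancellation of unwanted terms by side information in Step 2 is inspired by coded caching [21].

Fix integers $R,t\ge1$, and put $Q=2^{13R+4}$ and $D=2^{(13R+1)t}$.

**Step 1.** *There are finite sets $W,V$ with $2^t\le|W|\le2^{3Qt}$ and $|V|\le2^{13t}|W|$, subsets $W_1,\dots,W_D\subset W$ with $|W_j|\le2^{-t}|W|$, and injections $\pi_1,\dots,\pi_D:W\to V$, such that for $i\ne j$,*
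$$\pi_i(w)=\pi_j(w')\implies w\ne w'\ \text{ and }\ \{w,w'\}\cap W_j\ne\emptyset.\tag{7}$$

*Proof.* A word in $\{1,\dots,Q\}^{3t}$ agrees in $t$ or more positions with at most $8^tQ^{2t}$ words. Greedy selection therefore gives $(Q/8)^t=D$ words that pairwise agree in fewer than $t$ positions. Their graphs are subsets $Y_j$ of $Y=\{1,\dots,3t\}\times\{1,\dots,Q\}$, with $|Y_j|=3t$ and $|Y_i\cap Y_j|<t$.

Write $|Y|=16K$, so that $K\ge3t$. Let $W$ consist of the subsets of $Y$ of size $K$, and $V$ of those of size at most $K+3t$. Put
$$\pi_j(w)=w\,\triangle\,Y_j,\qquad W_j=\{w\in W:|w\cap Y_j|\ge t\}.$$
Clearly $2^t\le|W|\le2^{|Y|}$. The ratio $\binom{16K}{i+1}/\binom{16K}{i}$ is at least $2$ for $i<2K$ and at most $15$ for $i\ge K$. Thus $|V|\le2\cdot15^{3t}|W|\le2^{13t}|W|$. A union bound gives $|W_j|/|W|\le\binom{3t}{t}16^{-t}\le2^{-t}$.

If $\pi_i(w)=\pi_j(w')$, then $w\triangle w'=Y_i\triangle Y_j$ contains more than $2t$ points of $Y_j$. At least $t$ of them lie in $w$, or at least $t$ lie in $w'$. ∎

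Put $b=|W|^R$ and $a=2^{19R}$. Then $b\ge2^t$ and $bD\le2^{at}$.

**Step 2.** *There is a matrix $S(\alpha)$ with $Db$ columns and at most $(2R+1)2^{-t}Db$ rows, each of whose entries is $0$, $1$ or one of the variables $\alpha_1,\dots,\alpha_D$, such that*
$$\Big\|\sum_{j=1}^D\alpha_j^Rv_j\Big\|_2\le\|S(\alpha)v\|_1\tag{8}$$
*for all $v=(v_1,\dots,v_D)\in(\mathbb R^b)^D$ and all $\alpha\in\mathbb R^D$ with $\|\alpha\|_1\le1$.*

*Proof.* Let $\Gamma_j:\mathbb R^W\to\mathbb R^V$ be the isometry $\mathbf e_w\mapsto\mathbf e_{\pi_j(w)}$, and let $\Pi_j$ be the coordinate projection onto $W_j$. Define
$$U=\sum_i\alpha_i\Gamma_i^\top,\qquad E_j=\sum_{i\ne j}\alpha_i\Gamma_i^\top\Gamma_j,\qquad\text{so that}\quad U\Gamma_j=\alpha_jI+E_j.$$
Both $U$ and $E_j$ have operator norm at most $1$. By (7), every entry of $E_j$ is $0$ or a single variable $\alpha_i$, and $(I-\Pi_j)E_j(I-\Pi_j)=0$. Hence
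$$E_j=\Pi_jE_j+(I-\Pi_j)E_j\Pi_j.\tag{9}$$

Identify $\mathbb R^b$ with $(\mathbb R^W)^{\otimes R}$, and write $X^{[l]}$ for a matrix $X$ acting on the $l$th factor. Let $S(\alpha)v$ list the entries of
$$\sum_j\Gamma_j^{\otimes R}v_j,\qquad\Pi_j^{[l]}v_j,\qquad(\Pi_jE_j)^{[l]}v_j\qquad(j\le D,\ l\le R),$$
omitting those that the projections set to zero. The number of rows is at most
$$|V|^R+2RD\,2^{-t}b\le(2R+1)2^{-t}Db.$$

The telescoping identity
$$U^{\otimes R}\Gamma_j^{\otimes R}-\alpha_j^RI=\sum_{l=1}^R(\alpha_jI)^{\otimes(l-1)}\otimes E_j\otimes(U\Gamma_j)^{\otimes(R-l)}$$
implies
$$\Big\|\sum_j\alpha_j^Rv_j\Big\|_2\le\Big\|\sum_j\Gamma_j^{\otimes R}v_j\Big\|_2+\sum_{j,l}\|E_j^{[l]}v_j\|_2.$$
By (9), $\|E_j^{[l]}v_j\|_2\le\|(\Pi_jE_j)^{[l]}v_j\|_2+\|\Pi_j^{[l]}v_j\|_2$. This proves (8). ∎

In Steps 3 and 4, constants may also depend on $R$. We put $\beta=\frac12-\frac1{2R+1}>0$.

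**Step 3.** *For $0<n\le M$, there is a sketch of degree at most three on $\mathbb R^M$, with at most $n$ outputs and constants $\big(Cn^{2R+6},\ C(M/n)^aM^{-\beta}\big)$.*

*Proof.* Let $\kappa=M/n$, and let $t$ be the least integer with $2^t\ge C_2\kappa^2$, where $C_2\ge2$ is chosen below. Then $bD\le C\kappa^{2a}$. If $bD>M$, then $\kappa^aM^{-\beta}$ is bounded below, and the empty sketch suffices. We may therefore assume $bD\le M$. This implies $\kappa^2\le M$, that is, $M\le n^2$.

*Construction.* Put $k=\lceil M/(bD)\rceil$ and $J=kD$, so that $M\le Jb\le2M$. Pad $z\in\mathbb R^M$ with zeros and split it into blocks $z_1,\dots,z_J\in\mathbb R^b$. Let $\alpha_j=\sum_iz_{j,i}^2$.

Take the matrix $A$ of Lemma 1(ii) with $J$ columns and sparsity $k$. Partition the support of each row into as few groups of size at most $D$ as possible. This gives at most $Ck\log(eD)\le Ckt$ groups in all. For a group $G$, let $z_G$ and $\alpha_G$ list its blocks and their energies, padded with zeros to length $D$. Define
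$$F(z):=\frac1M\Big(\alpha_1,\dots,\alpha_J,\ \big(S(\alpha_G)z_G\big)_G\Big).$$
This map has degree at most three. The number of its outputs is at most
$$J+Ckt\,2^{-t}Db\le CM2^{-t/2},$$
with $C$ independent of $C_2$. This is at most $n$ once $C_2$ is large. On the complex unit ball, each output of $MF$ has modulus at most $\max\{1,\|z\|_1\}\le\sqrt M$. Since there are at most $M$ outputs, $\|F\|_2\le1$ there.

*Recovery.* Let $z,z'$ lie in the real unit ball, with energies $\alpha,\alpha'$. Put $v=z-z'$ and $\Delta=\|F(z)-F(z')\|_2$. We have $\|\alpha-\alpha'\|_\infty\le M\Delta$ and
$$S(\alpha_G)v_G=\big[S(\alpha_G)z_G-S(\alpha_G')z_G'\big]+\big[S(\alpha_G')-S(\alpha_G)\big]z_G'.$$
Each entry of this vector is therefore at most $(1+\sqrt M)M\Delta$ in modulus.

Fix $i\le b$ and let $w=(\alpha_j^Rv_{j,i})_{j\le J}$. By (8),
$$\|Aw\|_1\le\sum_G\|S(\alpha_G)v_G\|_1\le2M^3\Delta.$$
All but $k$ of the energies are at most $1/k$. By the Cauchy–Schwarz inequality,
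$$\operatorname{tail}_k(w)\le k^{1/2-R}\sum_j\alpha_j^{1/2}|v_{j,i}|\le2k^{1/2-R}.$$
Lemma 1(ii) now gives $\alpha_j^R|v_{j,i}|\le C(M^3\Delta+k^{1/2-R})$ for every $j$. By symmetry, the same holds with $\alpha_j'$ in place of $\alpha_j$. Since $|v_{j,i}|^2\le4\max\{\alpha_j,\alpha_j'\}$, we obtain
$$\|v\|_\infty^{2R+1}\le C(M^3\Delta+k^{1/2-R}).$$
Using (6) with $r=2R+1$ and $\eta=M^{-1/2}$, we conclude that
$$\|v\|_\infty\le CM^{R+3}\Delta+CM^{-1/2}+Ck^{-\beta}.$$
Finally, $M\le n^2$ and $k^{-\beta}\le(bD)^{1/2}M^{-\beta}\le C\kappa^aM^{-\beta}$. ∎

**Step 4.** *Part (a) holds.*

*Proof.* Insert these sketches into Step 3 of Section 4. The condition on $\Lambda$ is met by $\Lambda=Cm^{2R+6}$. By (5), the error is at most
$$Cm^{-\sigma-\beta}\sum_jj^{2a}\,2^{-jd\beta}\,2^{jd(a-\sigma)}\le Cm^{-\sigma-\beta}(N_h/m)^{\max\{a-\sigma,0\}}.\qquad∎$$

We turn to part (b). Let $M=m^{60}$, with $m$ large, and put $\xi=e^{-2m}$. Given a cubic encoder as in Definition 2, define $F$ and $f$ as at the start of Section 4. On $X_0=\ker\nabla F(0)$, the map $f$ is a homogeneous cubic with $\|f(z)\|_2\le\|z\|_2^3$. We write $f(\cdot,\cdot,\cdot)$ for its symmetric trilinear form.

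As in Birch's method [6], we look for vectors on which $f$ is diagonal. We diagonalize only approximately, in a norm supplied by a Kiefer–Wolfowitz optimal design [18], and then absorb the remainder by a fixed point argument.

For a probability measure $\nu$ on the unit sphere of $X_0$, set
$$\Sigma(\nu):=\xi^2I+\int f(z)f(z)^\top d\nu(z).$$
From now on, $K=C_3m^{26}$, where $C_3$ is a large universal integer.

**Step 5.** *There are a subspace $X\subset X_0$, a positive definite matrix $\Sigma$ with associated norm $|y|_\Sigma=\|\Sigma^{-1/2}y\|_2$, and probability measures $\nu_1,\nu_2$ on the unit sphere of $X$, such that:*

*(i) $|f(z)|_\Sigma\le\sqrt m$ for every unit vector $z\in X$;*

*(ii) $\nu_1$ is uniform on $K$ vectors with disjoint supports, each having an entry of modulus at least $1/\sqrt2$;*

*(iii) $\Sigma(\nu_2)\succeq\Sigma/8$;*

*(iv) $\int zz^\top d\nu_i(z)\preceq I/K$ for $i=1,2$.*

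*Proof.* For a nonzero subspace $X\subset X_0$, let $\Phi(X)$ be the maximum of $\log\det\Sigma(\nu)$ over probability measures on its unit sphere. By Carathéodory's theorem, a maximizer exists with at most $2m^2$ atoms. Moreover, $-4m^2\le\Phi(X)\le m$.

Starting from $X_0$, pass to a subspace of relative codimension at most $2Km^2$ whenever this lowers $\Phi$ by more than $1$. The process stops after at most $5m^2$ moves. The final space $X$ has codimension at most $q:=11Km^4$ in $\mathbb R^M$. For large $m$ we have $2Kq\le M$, and all the subspaces considered are nonzero.

Let $\Sigma$ be the maximizing matrix for $X$. Differentiating $\log\det$ along the segment from $\Sigma$ to $\Sigma(\nu)$ gives
$$\operatorname{tr}\big(\Sigma^{-1}\Sigma(\nu)\big)\le m$$
for every probability measure $\nu$ on the unit sphere of $X$. Dirac measures yield (i).

Now let $X'\subset X$ have relative codimension at most $2Km^2$, and let $\nu'$ be a maximizer for $X'$. The eigenvalues $\lambda_i$ of $\Sigma^{-1}\Sigma(\nu')$ satisfy $\sum_i\lambda_i\le m$ and $\sum_i\log\lambda_i\ge-1$. Hence $\sum_i(\lambda_i-1-\log\lambda_i)\le1$. All summands are nonnegative, so $\lambda_i\ge e^{-2}$, and $\Sigma(\nu')\succeq\Sigma/8$.

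Choose $K$ such maximizers in succession, each with at most $2m^2$ atoms. Each time, take for $X'$ the orthogonal complement in $X$ of all earlier atoms. Their average $\nu_2$ satisfies (iii) and (iv).

Finally, take $K$ disjoint sets of $2q$ coordinates. The vectors of $X$ supported in any one of them form a space of dimension at least $q$. Step 1 of Section 4 provides the vectors in (ii). They are orthonormal, so $\nu_1$ satisfies (iv). ∎

Put $n=1024m^2$ and $\eta=\frac14(4n)^{-3}$.

**Step 6.** *There are unit vectors $z_1,\dots,z_{2m+n}\in X$, of which the first $2m$ are distinct atoms of $\nu_1$, such that*
$$\xi^2I+\frac1n\sum_{i>2m}f(z_i)f(z_i)^\top\succeq\frac{\Sigma}{16},\qquad\sum_{i,j,l\text{ not all equal}}|f(z_i,z_j,z_l)|_\Sigma\le\eta.\tag{10}$$

*Proof.* Draw the first $2m$ vectors from $\nu_1$ and the others from $\nu_2$, all independently. A repetition among the first $2m$ has probability at most $2m^2/K\le1/4$.

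Put $y_i=\Sigma^{-1/2}f(z_i)$. By (i), the matrix $\frac1n\sum_{i>2m}y_iy_i^\top$ has mean squared Frobenius distance at most $m^2/n$ from its expectation. The distance therefore exceeds $1/16$ with probability at most $1/4$. Outside this event, (iii) gives the first inequality in (10).

If $i,j,l$ are not all equal, one of them, say $i$, differs from the other two. Condition on $z_j$ and $z_l$. By (i) and polarization, the linear map $z\mapsto\Sigma^{-1/2}f(z,z_j,z_l)$ on $X$ has operator norm at most $5\sqrt m$. Its rank is at most $m$, so its Frobenius norm is at most $5m$. By (iv),
$$\mathbb E|f(z_i,z_j,z_l)|_\Sigma\le5m/\sqrt K.$$
The second sum in (10) thus has expectation at most $5m(2m+n)^3/\sqrt K$. This is at most $\eta/4$ when $C_3$ is large. By Markov's inequality, the second inequality fails with probability at most $1/4$. The three failure probabilities add up to less than $1$. ∎

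**Step 7.** *Part (b) holds.*

*Proof.* By Step 1 of Section 4, there is a unit vector $w\in\mathbb R^{2m}$ with $\sum_{i\le2m}w_if(z_i)=0$ and $\|w\|_\infty\ge1/\sqrt2$. For $\omega=(\omega_i)_{i>2m}$ with $\|\omega\|_2\le4\eta$, set
$$v(\omega)=\sum_{i\le2m}w_i^{1/3}z_i+\sum_{i>2m}\omega_i^{1/3}z_i,$$
using real cube roots. All coefficients have modulus at most $1$. By (10),
$$f(v(\omega))=\sum_{i>2m}\omega_if(z_i)+\zeta(\omega),$$
where $\zeta$ is continuous and $|\zeta(\omega)|_\Sigma\le\eta$.

The linear map $G(\omega,\theta)=\sum_{i>2m}\omega_if(z_i)+\xi\theta$ on $\mathbb R^n\times\mathbb R^m$ satisfies $GG^\top\succeq\Sigma/16$. It therefore has a right inverse $G^+$ with $\|G^+y\|_2\le4|y|_\Sigma$. By Brouwer's theorem, the map $(\omega,\theta)\mapsto-G^+\zeta(\omega)$ has a fixed point in the ball of radius $4\eta$. At this point,
$$\|f(v(\omega))\|_2=\xi\|\theta\|_2\le\xi.$$

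The terms of the first sum in $v(\omega)$ have disjoint supports. That sum has Euclidean norm at most $(2m)^{1/3}$, by Hölder's inequality, and an entry of modulus at least $2^{-1/6}2^{-1/2}>1/2$. The second sum has norm at most $n(4\eta)^{1/3}=1/4$. Hence $z=v(\omega)/(2m^{1/3})$ satisfies
$$\|z\|_2\le1,\qquad\|z\|_\infty\ge\tfrac18m^{-1/3},\qquad\|f(z)\|_2\le e^{-2m}.$$
With $\Lambda=e^m$, inequality (4) gives $\mathrm{err}\ge\frac18c_*m^{-1/3-60\sigma}-e^{-m}$. This proves (b) for large $m$. ∎

## 6. Conclusion

Keeping the latent variables holomorphic does not confine a universal autoencoder to the linear rate. Degree three is the first at which an improvement occurs. In the range (3) it is optimal among all holomorphy-preserving encoders, and for high smoothness or subpolynomial compression it nearly matches arbitrary continuous encoders.

The picture is not complete. We have not determined the optimal dependence on $\Lambda$ beyond the range (3), nor the exact value of $g$ for any given $s$. In particular, we do not know whether $g<1/2$ for every $s$. The constants in Theorem 2 are very large, so that theorem should be read as an asymptotic statement.

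Our lower bounds concern a single autoencoder for the whole Sobolev ball. They do not apply to autoencoders fitted to one operator. Finally, only the reduced network is trained in Corollary 3, while the encoder and the decoder come from universal approximation. It remains open whether the rate in (3) can be attained with a convolutional decoder of size $O(m\log(1/h))$, the budget used in [14].

## Appendix A. Auxiliary results on Sobolev functions and grids

Both lemmas adapt standard facts to the grid. Constants depend only on $s$ and $d$.

**Lemma A.1.** *Let $h=2^{-\ell_*}$. There are an integer $N_0=N_0(s,d)$ and linear maps $T_\ell:\mathbb R^{N_h}\to\mathbb R^{N_\ell}$, where $N_\ell=N_02^{\ell d}$ and $0\le\ell\le\ell_*$, such that for real or complex $u\in H^s$,*
$$\|T_\ell Pu\|_2\le\|u\|_{H^s},\qquad\|Pu\|_\infty\le C\sum_\ell N_\ell^{-\sigma}\|T_\ell Pu\|_\infty.$$

*Proof.* Let $v$ be the element of least norm in $H^s(\mathbb R^d)$ with nodal values $Pu$. It depends linearly on $Pu$, and $\|v\|_{H^s(\mathbb R^d)}\le C\|u\|_{H^s}$ by the extension theorem.

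Expand $v=\sum_{\ell\ge0}v_\ell$ by levels in a real, compactly supported orthonormal wavelet basis of regularity greater than $s$, with the scaling functions included in level $0$. Let $\mathbf c_\ell$ list the coefficients of the basis functions of level $\ell$ whose supports meet $\overline\Omega$. It has $O(2^{\ell d})$ entries, and $\|\mathbf c_\ell\|_2\le C2^{-\ell s}\|u\|_{H^s}$ by the wavelet characterization of Sobolev spaces [24].

The basis functions of level $\ell$ are $O(2^{\ell d/2})$ and have bounded overlap. Hence the series converges uniformly on $\overline\Omega$, and
$$\|Pv_\ell\|_\infty\le C2^{\ell d/2}\|\mathbf c_\ell\|_\infty.$$
For $\ell\ge\ell_*$, each support contains a bounded number of nodes, so that
$$\|Pv_\ell\|_2\le C2^{\ell d/2}\|\mathbf c_\ell\|_2\le C2^{-\ell d\sigma}\|u\|_{H^s}.$$
With a small constant $c$, set $T_\ell Pu=c\,2^{\ell s}\mathbf c_\ell$ for $\ell<\ell_*$, and $T_{\ell_*}Pu=c\,2^{\ell_*d\sigma}\sum_{\ell\ge\ell_*}Pv_\ell$. Pad these vectors with zeros to length $N_\ell$. ∎

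**Lemma A.2.** *There is $c_*\in(0,1]$ such that, for every $1\le M\le N_h$, some linear map $B:\mathbb R^M\to H^s$ satisfies*
$$\|Bz\|_{H^s}\le\|z\|_2,\qquad\|PBz\|_\infty\ge c_*M^{-\sigma}\|z\|_\infty.$$

*Proof.* The coarsest dyadic subgrid with at least $M$ nodes has stepsize $H\asymp M^{-1/d}$. Choose $M$ of its nodes, $y_1,\dots,y_M$. Let $\varphi$ be smooth and supported in $(-1/2,1/2)^d$, with $\varphi(0)=1$. The function $u_z=\sum_iz_i\varphi((\cdot-y_i)/H)$ satisfies $u_z(y_i)=z_i$.

The supports are disjoint, so $\|u_z\|_{H^t}\le C_tH^{d/2-t}\|z\|_2$ for all integers $t\ge0$. By interpolation, the same holds for $t=s$. Take $Bz=cH^{s-d/2}u_z$ with a small constant $c$. ∎

## References

[1] B. Adcock, S. Brugiapaglia, N. Dexter, and S. Moraga, Deep neural networks are effective at learning high-dimensional Hilbert-valued functions from limited data, *Proceedings of Machine Learning Research*, **145** (2022).

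[2] J. Aghili, H. Ballout, Y. Maday, and C. Prud'homme, Nonlinear compressive reduced basis approximation: when Taylor meets Kolmogorov, arXiv:2601.13712 (2026).

[3] N. Alon, A. Moitra, and B. Sudakov, Nearly complete graphs decomposable into large induced matchings and their applications, arXiv:1111.0253 (2011).

[4] J. Barnett and C. Farhat, Quadratic approximation manifold for mitigating the Kolmogorov barrier in nonlinear projection-based model order reduction, *Journal of Computational Physics*, **464** (2022).

[5] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss, Combining geometry and combinatorics: a unified approach to sparse signal recovery, in *Proceedings of the 46th Allerton Conference* (2008).

[6] B.J. Birch, Homogeneous forms of odd degree in a large number of variables, *Mathematika*, **4** (1957).

[7] S. Brugiapaglia, N.R. Franco, and N.H. Nelsen, A short tour of operator learning theory: convergence rates, statistical limits, and open questions, arXiv:2603.00819 (2026).

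[8] A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk, Optimal stable nonlinear approximation, *Foundations of Computational Mathematics*, **22** (2022).

[9] A. Cohen, C. Farhat, Y. Maday, and A. Somacal, Nonlinear compressive reduced basis approximation for PDE's, *Comptes Rendus Mécanique*, **351** (2023).

[10] R. DeVore, R. Howard, and C. Micchelli, Optimal nonlinear approximation, *Manuscripta Mathematica*, **63** (1989).

[11] R. DeVore, G. Kyriazis, D. Leviatan, and V.M. Tikhomirov, Wavelet compression and nonlinear $n$-widths, *Advances in Computational Mathematics*, **1** (1993).

[12] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky, Monotonicity testing over general poset domains, in *Proceedings of STOC* (2002).

[13] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[14] N.R. Franco and S. Brugiapaglia, A practical existence theorem for reduced order models based on convolutional autoencoders, arXiv:2402.00435 (2024).

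[15] N.R. Franco, S. Fresca, A. Manzoni, and P. Zunino, Approximation bounds for convolutional neural networks in operator learning, *Neural Networks*, **161** (2023).

[16] S. Fresca, L. Dede', and A. Manzoni, A comprehensive deep learning-based approach to reduced order modeling of nonlinear time-dependent parametrized PDEs, *Journal of Scientific Computing*, **87** (2021).

[17] B.S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Mathematics of the USSR-Izvestiya*, **11** (1977).

[18] J. Kiefer and J. Wolfowitz, The equivalence of two extremum problems, *Canadian Journal of Mathematics*, **12** (1960).

[19] D. Krieg, E. Novak, and M. Ullrich, On the power of adaption and randomization, arXiv:2406.07108 (2024).

[20] D. Krieg and M. Ullrich, Approximation of functions: optimal sampling and complexity, arXiv:2602.02066 (2026).

[21] M.A. Maddah-Ali and U. Niesen, Fundamental limits of caching, *IEEE Transactions on Information Theory*, **60** (2014).

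[22] V.E. Maiorov, Discretization of the problem of diameters, *Uspekhi Matematicheskikh Nauk*, **30** (1975).

[23] P. Mathé, Random approximation of Sobolev embeddings, *Journal of Complexity*, **7** (1991).

[24] Y. Meyer, *Wavelets and Operators*, Cambridge University Press, 1992.

[25] C. Schwab, J. Westermann, and J. Zech, Operator surrogates, arXiv:2610.18210 (2026).
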